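# A Short Proof of the Gumbel Limit for Testing Differential Ising Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether two microbial communities share a co-occurrence network can be tested by fitting an Ising model to each and taking the largest standardized difference between de-biased interaction estimates. The main theorem of a 2017 manuscript gives a type I extreme value limit for this statistic under the null hypothesis. We give a short, self-contained proof. A single spin flip bounds all correlations between the scores, and a single interpolation compares the normalized scores with independent normal variables. Apart from textbook facts, the only result used is Hoeffding's inequality. The proof also removes two of the three original model assumptions and allows $\log p=O(n^\kappa)$ for any $\kappa<1/3$, in place of $\log p=o(n^{1/5})$.

## 1 Introduction

The presence or absence of $p$ bacterial taxa in a specimen can be recorded as a vector $X\in\{-1,1\}^p$. Conditional dependence among the taxa is then described by the Ising model

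$$\mathrm{pr}_\Theta(x)\propto\exp\Big(\sum_{r<t}\theta_{rt}x_rx_t\Big),$$

where $\Theta=(\theta_{rt})$ is symmetric with zero diagonal. Comparing two populations with parameters $\Theta_1$ and $\Theta_2$ leads to the global hypothesis

$$H_0:\Theta_1=\Theta_2. \tag{1}$$

The manuscript *Testing Differential Microbial Networks based on the Ising Graphical Models*, cited below as TDMN (2017), tests (1) with a maximum $M_{n,p}$ of squared standardized differences. It combines the de-biasing of Zhang and Zhang (2014) and Ren et al. (2016) with the two-sample framework of Xia et al. (2015). Its main result, Theorem 2.1, is the limiting null distribution of $M_{n,p}$. The same testing problem is treated by Cai et al. (2019) and, through density ratios and the bootstrap, by Kim et al. (2021). Our comparisons of assumptions and proofs refer to the 2017 text.

In this paper we give a simpler proof of that theorem, based on three observations. First, up to sign, the score for a pair $(r,t)$ is four times a cell probability of the conditional $2\times2$ table with all parameters negated. This yields the identities needed to linearize the estimators. Second, the product of the score and the Ising probability is odd in $x_r$, so flipping that spin bounds every correlation between scores. Third, one can interpolate directly from the normalized scores to *independent* normal variables, and a Chernoff bound in two coordinates controls the cost of removing the correlations.

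The proof in TDMN (2017) follows Cai et al. (2013). It discards exceptional pairs using the self-normalized deviation theorem of Jing et al. (2003), and then expands the probability by Bonferroni inequalities of every order. Each term is approximated by the theorem of Zaitsev (1987), and the resulting Gaussian tails are summed by adapting Lemma 5 of Cai et al. (2013). None of these steps is needed here.

A more recent route to limits of this kind, used for other statistics by Heiny et al. (2026), combines a theorem on Gaussian extremes with a high-dimensional central limit theorem (Koike, 2021; Chernozhukov et al., 2022, 2026). Together with normal comparison, the last of these theorems implies our Lemma A.4, so we do not claim that lemma's statement as new. That route would still need our three other lemmas, and it would replace a one-page argument by results with much longer proofs. The direct argument needs no anti-concentration inequality and no limit theorem for dependent Gaussian maxima.

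Several of our tools are borrowed. Smoothing a maximum by a sum of exponentials appears in Chatterjee (2005). Gaussian interpolation with a leave-one-out expansion is the Slepian–Stein method of Röllin (2013) and Chernozhukov et al. (2013), and the division into weakly and strongly correlated pairs goes back to Berman (1964). Scores centered in each of two variables are familiar from odds ratio models (Tchetgen Tchetgen et al., 2010). Cancelling an Ising weight against its reciprocal is the idea behind interaction screening (Vuffray et al., 2016).

### 1.1 Organization of the paper

Section 2 recalls the test and states its limiting null distribution, together with a consequence for power. Appendix A contains the complete proofs.

## 2 Global Testing of Differential Networks

We observe two independent samples, the $k$th consisting of $n_k$ independent draws from $\mathrm{pr}_{\Theta_k}$. When only one sample is involved we drop $k$, write $X$ for a generic observation, and write $\mathbb P_n$ for the sample average. The vectors $X_{-r}$ and $X_{-\{r,t\}}$ omit the indicated coordinates, and $\theta_r=(\theta_{rj})_{j\ne r}$. The standard normal distribution function is $\Phi$. All limits are taken as $n_1,n_2,p\to\infty$.

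### 2.1 The testing procedure

The procedure is that of TDMN (2017, Section 2.1). Let $f(u)=\log(e^u+e^{-u})$, so that $\dot f=\tanh$ and $\ddot f=1/\cosh^2$. Put $u_r=\theta_r^TX_{-r}$ and $\varepsilon_r=X_r-\dot f(u_r)$, and define

$$v_{rt}=\frac{X_t+1}{2}-\frac{\mathbb E\big[\tfrac12(X_t+1)\ddot f(u_r)\mid X_{-\{r,t\}}\big]}{\mathbb E\big[\ddot f(u_r)\mid X_{-\{r,t\}}\big]},\qquad F_{rt}=4\,\mathbb E\big[v_{rt}^2\ddot f(u_r)\big]. \tag{2}$$

The variables $u_r,\varepsilon_r,v_{rt}$ are fixed functions of $X_r$, $X_t$ and

$$\eta_{rt}=\Big(\theta_{rt},\ \sum_{j\ne r,t}\theta_{rj}X_j,\ \sum_{j\ne r,t}\theta_{tj}X_j\Big).$$

Given initial estimators $\hat\theta_1,\dots,\hat\theta_p$, form $\hat\eta_{rt}$ by using $\hat\theta_r$ in the first two coordinates and $\hat\theta_t$ in the third. Substituting it for $\eta_{rt}$ gives $\hat u_r,\hat\varepsilon_r,\hat v_{rt}$. The de-biased estimator and its estimated asymptotic variance are

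$$\check\theta_{rt}=\hat\theta_{rt}+\frac{\mathbb P_n[\hat v_{rt}\hat\varepsilon_r]}{\mathbb P_n[\hat v_{rt}\ddot f(\hat u_r)X_t]},\qquad \check s_{rt}=\frac1{4\,\mathbb P_n[\hat v_{rt}^2\ddot f(\hat u_r)]}. \tag{3}$$

Computing these in both samples gives

$$W_{rt}=\frac{\check\theta_{rt,1}-\check\theta_{rt,2}}{(\check s_{rt,1}/n_1+\check s_{rt,2}/n_2)^{1/2}},\qquad M_{n,p}=\max_{r<t}W_{rt}^2 .$$

### 2.2 Limiting null distribution

Let $Q_r=\mathbb E[\ddot f(u_r)X_{-r}X_{-r}^T]$. The following conditions are imposed on both samples, with constants that do not depend on $n_1,n_2,p$.

**(C1).** $n_1\asymp n_2$, and $\log p=O(n_1^\kappa)$ for some $\kappa<1/3$.

**(C2).** The eigenvalues of every $Q_r$ lie in $[C_{\min},C_{\max}]\subset(0,\infty)$, and $\min_{r<t}F_{rt}\ge c^*>0$.

**(C3).** The initial estimators satisfy

$$\max_r\|\hat\theta_r-\theta_r\|_1=o_{\mathrm p}\{(\log p)^{-1}\},\qquad \max_r\|\hat\theta_r-\theta_r\|_2=o_{\mathrm p}\{(n\log p)^{-1/4}\}.$$

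Conditions (C1) and (C2) are Assumption (A1) of TDMN (2017), with the requirement $\log p=o(n^{1/5})$ relaxed. Condition (C3) consists of their conditions (8) and (9). We do not use their sparsity assumption (A2) or their exponential moment assumption (A3). The following result therefore contains their Theorem 2.1.

**Theorem 2.1.** *Assume (C1)–(C3). Under $H_0$, for every $z\in\mathbb R$,*

$$\mathrm{pr}(M_{n,p}-4\log p+\log\log p\le z)\to\exp\{-(8\pi)^{-1/2}e^{-z/2}\}. \tag{4}$$

*The convergence is uniform over any class of null models and initial estimators on which (C1)–(C3) hold uniformly.*

**Remark 1.** No separate sparsity assumption is needed because the lower eigenvalue bound already forces $\|\theta_r\|_2^2\le1/C_{\min}$; see Lemma A.3. Sparsity may still be needed to construct estimators that satisfy (C3).

**Remark 2.** The proof avoids two gaps in TDMN (2017). The covariance bound for the scores is asserted there without proof. Also, the estimate of the term $a_2$ in their Lemma A.2 takes a maximum outside a signed sum, which is not valid. Our Lemmas A.3 and A.2, respectively, replace these steps.

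### 2.3 Asymptotic power

Let $z_\alpha$ be the $1-\alpha$ quantile of the limit in (4). The test rejects when $M_{n,p}\ge4\log p-\log\log p+z_\alpha$. Put

$$\sigma_{rt}^2=\frac1{n_1F_{rt,1}}+\frac1{n_2F_{rt,2}},\qquad \gamma_{rt}=\frac{\theta_{rt,1}-\theta_{rt,2}}{\sigma_{rt}}.$$

The same linearization gives the next result. Its case $c_0=4$ is Theorem 2.2 of TDMN (2017).

**Theorem 2.2.** *Assume (C1)–(C3) and fix $c_0>2$. If $\max_{r<t}|\gamma_{rt}|\ge c_0(\log p)^{1/2}$, then the rejection probability tends to one, uniformly in the same sense as above.*

## References

S. M. Berman. Limit theorems for the maximum term in stationary sequences. *Annals of Mathematical Statistics*, 35:502–516, 1964.

T. T. Cai, H. Li, J. Ma, and Y. Xia. Differential Markov random field analysis with an application to detecting differential microbial community networks. *Biometrika*, 106:401–416, 2019.

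T. T. Cai, W. Liu, and Y. Xia. Two-sample covariance matrix testing and support recovery in high-dimensional and sparse settings. *Journal of the American Statistical Association*, 108:265–277, 2013.

S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics*, 41:2786–2819, 2013.

V. Chernozhukov, D. Chetverikov, K. Kato, and Y. Koike. Improved central limit theorem and bootstrap approximations in high dimensions. *Annals of Statistics*, 50:2562–2586, 2022.

V. Chernozhukov, D. Chetverikov, K. Kato, and Y. Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.

J. Heiny, T. Jiang, T. Pham, and Y. Qi. Maximum of sparsely equicorrelated Gaussian fields and applications. arXiv:2603.05306, 2026.

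W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

B.-Y. Jing, Q.-M. Shao, and Q. Wang. Self-normalized Cramér-type large deviations for independent random variables. *Annals of Probability*, 31:2167–2215, 2003.

B. Kim, S. Liu, and M. Kolar. Two-sample inference for high-dimensional Markov networks. arXiv:1905.00466v2, 2021.

Y. Koike. Notes on the dimension dependence in high-dimensional central limit theorems for hyperrectangles. *Japanese Journal of Statistics and Data Science*, 4:257–297, 2021.

Z. Ren, C.-H. Zhang, and H. H. Zhou. Asymptotic normality in estimation of large Ising graphical model. Preprint, 2016.

A. Röllin. Stein's method in high dimensions with applications. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49:529–549, 2013.

E. J. Tchetgen Tchetgen, J. M. Robins, and A. Rotnitzky. On doubly robust estimation in a semiparametric odds ratio model. *Biometrika*, 97:171–180, 2010.

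TDMN. *Testing Differential Microbial Networks based on the Ising Graphical Models*. Manuscript, January 14, 2017.

M. Vuffray, S. Misra, A. Y. Lokhov, and M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. *Advances in Neural Information Processing Systems*, 29, 2016.

Y. Xia, T. Cai, and T. T. Cai. Testing differential networks with applications to the detection of gene-gene interactions. *Biometrika*, 102:247–266, 2015.

A. Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probability Theory and Related Fields*, 74:535–566, 1987.

C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B*, 76:217–242, 2014.

## A Technical Details and Proofs

### A.1 Auxiliary Lemmas

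We start with a calculation on four points. For $\eta\in\mathbb R^3$ and $x,y\in\{-1,1\}$, put $T=(xy,x,y)$ and define two probability tables

$$\pi(x,y)\propto e^{\eta^TT},\qquad \omega(x,y)\propto e^{-\eta^TT}.$$

Their product $\pi(x,y)\omega(x,y)$ has the same value $c=c(\eta)$ in all four cells. Given $X_{-\{r,t\}}$, the pair $(X_r,X_t)$ has law $\pi$ with $\eta=\eta_{rt}$.

Let $u=\eta_1y+\eta_2$ and $\varepsilon=x-\dot f(u)$. Define $v$ as in (2), with $y$ in place of $X_t$ and expectations under $\pi$. Set

$$\psi=2v\varepsilon,\qquad D=2vy\ddot f(u),\qquad J=4v^2\ddot f(u).$$

Derivatives of these functions are taken in $\eta$. A subscript $rt$ means evaluation at $(\eta_{rt},X_r,X_t)$, and a hat means that $\hat\eta_{rt}$ is used instead. Thus (3) reads

$$\check\theta_{rt}=\hat\theta_{rt}+\mathbb P_n\hat\psi_{rt}/\mathbb P_n\hat D_{rt},\qquad \check s_{rt}=1/\mathbb P_n\hat J_{rt}.$$

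**Lemma A.1.** *The following hold for every $\eta$.*

*(a) $\psi=4xy\,\omega(x,y)$, and hence $\pi\psi=4c\,xy$.*

*(b) $\mathbb E_\pi\psi=0$, $\ \mathbb E_\pi\psi^2=\mathbb E_\pi D=\mathbb E_\pi J=16c$, $\ \mathbb E_\pi\nabla\psi=(-16c,0,0)$, and $\mathbb E_\pi[\,|\varepsilon|\mid y]=\ddot f(u)$.*

*(c) If $\|d\|_2\le1$, then $\psi,D,J$ and their first and second derivatives at $\eta+d$ are bounded in absolute value by $C|\varepsilon|$. Here $\varepsilon$ is evaluated at $\eta$, and $C$ is an absolute constant.*

*Proof.* The conditional laws of $x$ are $\pi(x\mid y)=e^{xu}/(2\cosh u)$ and $\omega(x\mid y)=e^{-xu}/(2\cosh u)$. The marginals of $y$ are $\pi(y)\propto e^{\eta_3y}\cosh u$ and $\omega(y)\propto e^{-\eta_3y}\cosh u$. As functions of $y$, therefore,

$$\pi(y)\ddot f(u)\propto1/\omega(y)\propto\omega(-y).$$

So the ratio of expectations in (2) equals $\omega(-1)$, and

$$v=y\,\omega(y),\qquad \varepsilon=2x\,\omega(x\mid y),\qquad \ddot f(u)=4\,\omega(1\mid y)\,\omega(-1\mid y). \tag{5}$$

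Multiplying the first two identities gives (a).

Summing over the four cells with $\pi\psi=4c\,xy$ gives

$$\mathbb E_\pi\psi=0,\qquad \mathbb E_\pi[\psi T]=(16c,0,0),\qquad \mathbb E_\pi|\psi|=\mathbb E_\pi\psi^2=16c .$$

Since $\nabla\psi=-\psi\,(T-\mathbb E_\omega T)$, the formula for $\mathbb E_\pi\nabla\psi$ follows. Next, $\pi(x\mid y)|\varepsilon|=\ddot f(u)/2$ and $\sum_x|\varepsilon|=2$, so both $|\varepsilon|$ and $\varepsilon^2$ have conditional mean $\ddot f(u)$ given $y$. As $vy=|v|$ does not depend on $x$, we get $\mathbb E_\pi D=\mathbb E_\pi|\psi|$ and $\mathbb E_\pi J=\mathbb E_\pi\psi^2$. This proves (b).

Let $H\in\{\psi,D,J\}$. By (5), the sign of $H$ does not depend on $\eta$, and $\log|H|$ is a constant plus a fixed linear combination of functions $\log\sum_Ae^{-\eta^TT}$, each $A$ being a nonempty set of cells. The gradient and Hessian of such a function are a mean and a covariance of $-T$, so they are bounded. Hence $H$ and its first two derivatives at $\eta+d$ are bounded by a constant times $|H(\eta)|$. Finally, (5) gives $|v|\le1$ and $\ddot f(u)\le2|\varepsilon|$, so $|H|\le8|\varepsilon|$. □

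In particular $\psi_{rt}=\psi_{tr}$, $|\psi_{rt}|\le4$, $|\varepsilon_r|\le2$ and $F_{rt}\le4$. Conditioning and using (b), we obtain, for $j\ne r,t$,

$$\begin{gathered}\mathbb E\psi_{rt}=\mathbb E[X_j\partial_2\psi_{rt}]=\mathbb E[X_j\partial_3\psi_{rt}]=0,\qquad \mathbb E[\,|\varepsilon_r|X_{-r}X_{-r}^T]=Q_r,\\ \mathbb E\psi_{rt}^2=\mathbb ED_{rt}=\mathbb EJ_{rt}=-\mathbb E\,\partial_1\psi_{rt}=F_{rt}.\end{gathered} \tag{6}$$

These identities linearize the estimators. Put $a_n=(n\log p)^{-1/4}$ and $\lambda=(\log p/n)^{1/2}=a_n^2\log p$. Condition (C1) gives $a_n\log p\to0$, and so $\lambda=o(a_n)$.

**Lemma A.2.** *Under (C1)–(C3), uniformly in $r<t$,*

$$\mathbb P_n\psi_{rt}=O_{\mathrm p}(\lambda),\qquad \check\theta_{rt}-\theta_{rt}=\frac{\mathbb P_n\psi_{rt}}{F_{rt}}+o_{\mathrm p}(a_n^2),\qquad \check s_{rt}=\frac1{F_{rt}}+o_{\mathrm p}(a_n).$$

*Proof.* The inequality of Hoeffding (1963) states that $\mathrm{pr}(|\mathbb P_ng-\mathbb Eg|>x)\le2e^{-nx^2/(2K^2)}$ for $x>0$ and any fixed function $g$ with $|g|\le K$. By a union bound, the sample averages of the $O(p^3)$ uniformly bounded functions

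$$\psi_{rt},\quad D_{rt},\quad J_{rt},\quad \partial_1\psi_{rt},\quad X_j\partial_2\psi_{rt},\quad X_j\partial_3\psi_{rt},\quad |\varepsilon_r|X_jX_l$$

are simultaneously within $O_{\mathrm p}(\lambda)$ of their means, which are given by (6). This proves the first claim. All estimates below are uniform in $r<t$.

Let $\delta_1=o_{\mathrm p}(1/\log p)$ and $\delta_2=o_{\mathrm p}(a_n)$ be the two maxima in (C3), and note that $\lambda\delta_1=o_{\mathrm p}(a_n^2)$. With $\Delta_{rj}=\hat\theta_{rj}-\theta_{rj}$, put

$$d=\hat\eta_{rt}-\eta_{rt}=\Big(\Delta_{rt},\ \sum_{j\ne r,t}\Delta_{rj}X_j,\ \sum_{j\ne r,t}\Delta_{tj}X_j\Big).$$

With probability tending to one, $\|d\|_2\le2\delta_1\le1$ for all pairs and all observations. Each coordinate of $d$ has absolute value $|w^TX_{-r}|$ for a vector $w$, common to all observations, with $\|w\|_1\le\delta_1$ and $\|w\|_2\le\delta_2$. The matrix $\mathbb P_n[\,|\varepsilon_r|X_{-r}X_{-r}^T]$ is entrywise within $O_{\mathrm p}(\lambda)$ of $Q_r$, so

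$$\mathbb P_n\big[|\varepsilon_r|\,\|d\|_2^2\big]\le3C_{\max}\delta_2^2+O_{\mathrm p}(\lambda)\,\delta_1^2=o_{\mathrm p}(a_n^2). \tag{7}$$

By Cauchy–Schwarz, $\mathbb P_n[\,|\varepsilon_r|\,\|d\|_2]=o_{\mathrm p}(a_n)$. Lemma A.1(c) and the mean value theorem then give

$$\mathbb P_n\hat D_{rt}=F_{rt}+o_{\mathrm p}(a_n),\qquad \mathbb P_n\hat J_{rt}=F_{rt}+o_{\mathrm p}(a_n).$$

Since $F_{rt}\ge c^*$, the third claim follows.

Taylor's formula, with the remainder bounded by Lemma A.1(c) and (7), gives

$$\mathbb P_n\hat\psi_{rt}=\mathbb P_n\psi_{rt}+\mathbb P_n[d^T\nabla\psi_{rt}]+o_{\mathrm p}(a_n^2).$$

The middle term equals

$$\Delta_{rt}\mathbb P_n\partial_1\psi_{rt}+\sum_{j\ne r,t}\big\{\Delta_{rj}\mathbb P_n[X_j\partial_2\psi_{rt}]+\Delta_{tj}\mathbb P_n[X_j\partial_3\psi_{rt}]\big\}=-F_{rt}\Delta_{rt}+O_{\mathrm p}(\lambda)\,\delta_1 .$$

Thus $\mathbb P_n\hat\psi_{rt}=\mathbb P_n\psi_{rt}-F_{rt}\Delta_{rt}+o_{\mathrm p}(a_n^2)$, which is itself $o_{\mathrm p}(a_n)$. Replacing the denominator $\mathbb P_n\hat D_{rt}$ by $F_{rt}$ therefore changes $\check\theta_{rt}$ by $o_{\mathrm p}(a_n^2)$. The two terms $\Delta_{rt}$ in $\check\theta_{rt}-\theta_{rt}$ then cancel, which proves the second claim. □

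The next lemma contains everything we need about dependence between scores.

**Lemma A.3.** *Under (C2), there are constants $\bar\rho<1$ and $B$, depending only on $C_{\min}$, with the following properties. The scores $\psi_{rt}$ and $\psi_{lm}$ of any two distinct pairs have correlation at most $\bar\rho$ in absolute value. For each pair $\{l,m\}$ and each $0<w\le1$, at most $Bw^{-4}$ pairs $\{r,t\}$ satisfy $|\mathrm{Corr}(\psi_{rt},\psi_{lm})|>w$.*

*Proof.* Fix $\{l,m\}$ and put $b_r=|\theta_{lr}|+|\theta_{mr}|$. We first show that

$$|\mathrm{Corr}(\psi_{rt},\psi_{lm})|\le\tanh(2b_r)\qquad\text{whenever } r\notin\{l,m\}. \tag{8}$$

For $x\in\{-1,1\}^p$, let $x'$ be $x$ with coordinate $r$ flipped. By Lemma A.1(a), the function

$$A(x)=\mathrm{pr}(x)\psi_{rt}(x)=4x_rx_t\,c(\eta_{rt})\,\mathrm{pr}(x_{-\{r,t\}})$$

satisfies $A(x')=-A(x)$. The flip fixes $x_l$ and $x_m$, and it changes each of the four exponents $\eta_{lm}^TT$ by at most $2b_r$. By Lemma A.1(a) again, $\psi_{lm}(x')/\psi_{lm}(x)\in[e^{-4b_r},e^{4b_r}]$, and hence

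$$|\psi_{lm}(x)-\psi_{lm}(x')|\le\tanh(2b_r)\{|\psi_{lm}(x)|+|\psi_{lm}(x')|\}.$$

It follows that

$$|\mathbb E[\psi_{rt}\psi_{lm}]|=\frac12\Big|\sum_xA(x)\{\psi_{lm}(x)-\psi_{lm}(x')\}\Big|\le\tanh(2b_r)\,\mathbb E|\psi_{rt}\psi_{lm}|.$$

Cauchy–Schwarz now gives (8). Since $\psi_{rt}=\psi_{tr}$, the bound applies to either endpoint of $\{r,t\}$.

Because $|u|\le\cosh u$, every node $j$ satisfies

$$C_{\min}\|\theta_j\|_2^2\le\theta_j^TQ_j\theta_j=\mathbb E\big[u_j^2/\cosh^2u_j\big]\le1 .$$

Therefore $\sum_rb_r^2\le4/C_{\min}$. A pair other than $\{l,m\}$ has an endpoint outside $\{l,m\}$, so we may take $\bar\rho=\tanh(4C_{\min}^{-1/2})$. If the absolute correlation exceeds $w$, then by (8) both endpoints lie in $\{l,m\}\cup\{j:b_j>w/2\}$. This set has at most $2+16/(C_{\min}w^2)$ elements, so $B=(2+16/C_{\min})^2$ suffices. □

The last lemma does not involve the Ising model.

**Lemma A.4.** *Fix $B<\infty$, $0\le\bar\rho<1$ and $\kappa<1/3$. Let $N,q\to\infty$ with $\log q=O(N^\kappa)$. Let $V=\sum_{i=1}^NZ_i$, where the $Z_i\in\mathbb R^q$ are independent and centered with $\|Z_i\|_\infty\le BN^{-1/2}$. Suppose that $\rho_{jl}=\mathbb E[V_jV_l]$ satisfies, for all $j$ and all $0<w\le1$,*

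$$\rho_{jj}=1,\qquad \max_{l\ne j}|\rho_{jl}|\le\bar\rho,\qquad \#\{l:|\rho_{jl}|>w\}\le Bw^{-4}.$$

*If the thresholds $\tau$ satisfy $2q\{1-\Phi(\tau)\}\to\mu\in(0,\infty)$, then $\mathrm{pr}(\|V\|_\infty\le\tau)\to e^{-\mu}$.*

*Proof.* Since $1-\Phi(\tau)\sim(2\pi)^{-1/2}\tau^{-1}e^{-\tau^2/2}$, we have $qe^{-\tau^2/2}\asymp\tau$ and $\tau^2\sim2\log q$. Moreover, the hypothesis on $\tau$ is unaffected by shifts of size $o(1/\tau)$. Put

$$\beta=\tau\log^3\tau,\qquad \delta=1/(\tau\log\tau).$$

Then $\beta^3N^{-1/2}\to0$. Throughout, $N$ and $q$ are sufficiently large.

Let $G\sim\mathcal N(0,I_q)$ be independent of the $Z_i$, and let $U_s=\sqrt s\,V+\sqrt{1-s}\,G$ for $0\le s\le1$. A centered variable $Y$ with $|Y|\le b\le1$ satisfies $\mathbb Ee^Y\le1+\mathbb EY^2/2+b^3\le\exp(\mathbb EY^2/2+b^3)$. Apply this to each $\sqrt s\,a^TZ_i$ with $b=2B\tau N^{-1/2}$. Since $Nb^3\to0$,

$$\mathbb Ee^{a^TU_s}\le2\exp\{\mathrm{Var}(a^TU_s)/2\}\qquad(\|a\|_1\le2\tau,\ 0\le s\le1). \tag{9}$$

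*Step 1: smoothing.* Define

$$\chi(y)=e^{\beta(y-\tau)}+e^{\beta(-y-\tau)},\qquad S(x)=\sum_{j=1}^q\chi(x_j),\qquad h(x)=e^{-S(x)}.$$

If $\|x\|_\infty>\tau+\delta$, then $h(x)\le\exp(-e^{\beta\delta})=o(1)$. If $\|x\|_\infty\le\tau-\delta$, then

$$1-h(x)\le S(x)\le e^{-(\beta-\tau)\delta}\sum_{j,\pm}e^{\tau(\pm x_j-\tau)}.$$

At $x=U_s$, (9) bounds the mean of the right side by $4qe^{-\tau^2/2}e^{-(\beta-\tau)\delta}=O(\tau e^{-\log^2\tau})=o(1)$. Hence

$$\mathrm{pr}(\|U_s\|_\infty\le\tau-\delta)-o(1)\le\mathbb Eh(U_s)\le\mathrm{pr}(\|U_s\|_\infty\le\tau+\delta)+o(1). \tag{10}$$

At $s=0$ both probabilities have the form $[1-\{\mu+o(1)\}/q]^q$, so $\mathbb Eh(G)\to e^{-\mu}$.

*Step 2: interpolation.* The $k$th derivative of $\chi$ is bounded in absolute value by $\beta^k\chi$. So the first three derivatives of $h$ are bounded, and

$$\sum_{j,l,m}|\partial_{jlm}h|\le\beta^3(S+3S^2+S^3)e^{-S}=O(\beta^3) \tag{11}$$

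uniformly on $\mathbb R^q$. For $0<s<1$, Gaussian integration by parts gives

$$2\frac{d}{ds}\mathbb Eh(U_s)=\frac1{\sqrt s}\sum_i\mathbb E[Z_i^T\nabla h(U_s)]-\sum_j\mathbb E\,\partial_{jj}h(U_s).$$

Expand $\nabla h$ about $U_s^{(i)}=U_s-\sqrt s\,Z_i$, which is independent of $Z_i$. The constant term contributes zero because $\mathbb EZ_i=0$, and (11) bounds the remainder:

$$\frac1{\sqrt s}\mathbb E[Z_i^T\nabla h(U_s)]=\sum_{j,l}\mathbb E[Z_{ij}Z_{il}]\;\mathbb E\,\partial_{jl}h(U_s^{(i)})+O(\beta^3N^{-3/2}).$$

By (11), replacing $U_s^{(i)}$ by $U_s$ costs another $O(\beta^3N^{-3/2})$. Now sum over $i$. The diagonal terms cancel because $\rho_{jj}=1$, leaving, uniformly in $s$,

$$2\frac{d}{ds}\mathbb Eh(U_s)=\sum_{j\ne l}\rho_{jl}\,\mathbb E\,\partial_{jl}h(U_s)+O(\beta^3N^{-1/2}). \tag{12}$$

*Step 3: the off-diagonal terms.* For $0<\nu\le\beta$,

$$\chi(y)e^{-\chi(y)}\le\min\{1,\chi(y)\}\le\chi(y)^{\nu/\beta}\le\sum_\pm e^{\nu(\pm y-\tau)}.$$

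For $j\ne l$ we have $\partial_{jl}h=\chi'(x_j)\chi'(x_l)h$ and $h\le e^{-\chi(x_j)-\chi(x_l)}$, so

$$|\partial_{jl}h(x)|\le\beta^2\sum_{\pm,\pm}e^{\nu(\pm x_j\pm x_l-2\tau)}.$$

Each of the four variables $\pm U_{s,j}\pm U_{s,l}$ has variance at most $2(1+|\rho_{jl}|)$. Taking $\nu=\tau/(1+|\rho_{jl}|)$ and using (9) gives

$$\mathbb E|\partial_{jl}h(U_s)|\le8\beta^2\exp\{-\tau^2/(1+|\rho_{jl}|)\}.$$

The terms of (12) with $|\rho_{jl}|\le\tau^{-5}$ therefore contribute

$$O(q^2\tau^{-5}\beta^2e^{-\tau^2})=O(\tau^{-1}\log^6\tau)=o(1).$$

There are at most $Bq\tau^{20}$ other terms, and they contribute

$$O\big(q\tau^{20}\beta^2e^{-\tau^2/(1+\bar\rho)}\big)=O(\tau^{21}\beta^2)\exp\Big\{-\frac{1-\bar\rho}{2(1+\bar\rho)}\tau^2\Big\}=o(1).$$

Integrating (12) over $s$ shows that $\mathbb Eh(V)=\mathbb Eh(G)+o(1)\to e^{-\mu}$. By (10) at $s=1$,

$$\limsup\mathrm{pr}(\|V\|_\infty\le\tau-\delta)\le e^{-\mu}\le\liminf\mathrm{pr}(\|V\|_\infty\le\tau+\delta).$$

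This holds for every threshold sequence satisfying the hypothesis. Apply the left inequality to the sequence $\tau+2\delta$ and the right one to $\tau-2\delta$. The window widths of both sequences are $\{1+o(1)\}\delta$, so monotonicity gives $\mathrm{pr}(\|V\|_\infty\le\tau)\to e^{-\mu}$. □

### A.2 Global Testing

*Proof of Theorem 2.1.* We work along an arbitrary sequence of models and estimators satisfying the assumptions. This also proves uniformity, since a failure of uniform convergence would produce such a sequence along which (4) fails.

Let $N=n_1+n_2$ and $q=p(p-1)/2$. Define $V\in\mathbb R^q$ by

$$V_{rt}=\frac1{\sigma_{rt}}\Big(\frac{\mathbb P_{n_1}\psi_{rt,1}}{F_{rt,1}}-\frac{\mathbb P_{n_2}\psi_{rt,2}}{F_{rt,2}}\Big),\qquad r<t.$$

By (6), each $V_{rt}$ has mean zero and variance one. Since $\sigma_{rt}\asymp N^{-1/2}$ and $a_n=o(1/\log p)$, Lemma A.2 gives $\|V\|_\infty=O_{\mathrm p}\{(\log p)^{1/2}\}$ and, uniformly in $r<t$,

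$$W_{rt}=\big\{1+o_{\mathrm p}(1/\log p)\big\}\big[\gamma_{rt}+V_{rt}+o_{\mathrm p}\{(\log p)^{-1/2}\}\big]. \tag{13}$$

Under $H_0$ every $\gamma_{rt}$ vanishes, so $M_{n,p}=\|V\|_\infty^2+o_{\mathrm p}(1)$.

The vector $V$ is a sum of $N$ independent centered vectors, one for each observation. Their entries are uniformly $O(N^{-1/2})$ because $|\psi_{rt}|\le4$ and $F_{rt}\ge c^*$. The two samples come from the same distribution, so $\mathbb E[V_{rt}V_{lm}]=\mathrm{Corr}(\psi_{rt},\psi_{lm})$. By Lemma A.3 and (C1), $V$ satisfies the conditions of Lemma A.4.

For $\tau=(4\log p-\log\log p+z)^{1/2}$,

$$2q\{1-\Phi(\tau)\}\sim\frac{p^2e^{-\tau^2/2}}{(2\pi)^{1/2}\tau}\to(8\pi)^{-1/2}e^{-z/2}.$$

Lemma A.4 gives (4) with $\|V\|_\infty^2$ in place of $M_{n,p}$, and Slutsky's theorem completes the proof. □

*Proof of Theorem 2.2.* Again take an arbitrary sequence satisfying the assumptions. The expansion (13) did not use $H_0$. At a pair maximizing $|\gamma_{rt}|$ we have $V_{rt}=O_{\mathrm p}(1)$, since its variance is one. Hence $M_{n,p}\ge W_{rt}^2\ge\{c_0^2-o_{\mathrm p}(1)\}\log p$. The critical value is $\{4+o(1)\}\log p$ and $c_0^2>4$, so the test rejects with probability tending to one. □
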